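# A Short Proof that Expected Coverage Determines the Posterior

Claude

*Autonomous unpublished manuscript*

## Abstract

Coverage tests check a posterior estimator by asking how often its credible regions contain the true parameter. Lemos et al. (2023) showed that an estimator must equal the true posterior if its expected coverage is correct for every data-dependent placement of the regions. Their argument is variational, and a later one, for balls, patches placements together. We prove the theorem in a few lines using one placement and Fatou's lemma. The proof allows regions of any shape and densities that vanish. It also shows that a one-sided coverage bound along one sequence of levels is enough.

## 1. Introduction

Bayesian inference increasingly relies on learned approximations to the posterior, which must be validated without access to the exact answer. Simulations make this possible through rank statistics (Talts et al., 2018) or the expected coverage of credible regions (Hermans et al., 2021). These diagnostics average over observations, so errors at different observations can cancel. Even an estimator that returns the prior can pass.

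Lemos et al. (2023, henceforth L23) removed this ambiguity by letting the position of a credible region depend on the observation. Their main result, Theorem 3, says that correct expected coverage for all such position functions forces the estimator to be the true posterior. It is the basis of their Tests of Accuracy with Random Points (TARP), and they derive it by functional differentiation.

The closest later result is due to Remy et al. (2026), who treat balls and strictly positive continuous densities. They replace differentiation with a comparison of position functions patched together along half-spaces. Two other works contain ideas that we use. Chen et al. (2025) center a ball at a point that witnesses the discrepancy between the two densities. Their localization theorem concerns balls with a common radius across observations, under a doubling condition. Modrák et al. (2025) show that rank-based calibration detects every error when the test quantity is the ratio of the true density to the estimated one.

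Our contribution is a direct proof of the theorem of L23 for arbitrary positionable generators. We place each region where the estimator assigns too little density and divide its coverage by its credibility level. The result is nonnegative, and its lower limit exceeds one wherever the estimator is wrong, so Fatou's lemma finishes the argument. We give the complete proof in §2, compare it with earlier arguments and apply it to random reference points in §3, and conclude in §4.

## 2. Formalism

We first recall the setting of L23, then treat a single observation, and finally average over observations.

### 2.1. Notation

Parameters $\theta$ and observations $x$ range over Borel sets $U\subset\mathbb R^n$ and $V\subset\mathbb R^m$. The posterior $p(\cdot|x)$ and its estimator $\hat p(\cdot|x)$ are probability densities on $U$, measurable in $x$. "Almost every $x$" refers to the data distribution $p(x)$.

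Open sets and neighborhoods are relative to $U$, and we take nonempty open sets to have positive volume. This loses no generality compared with L23 (see §A). The support of a density is the set of points all of whose neighborhoods have positive mass.

**Definition 1.** The estimator is **accurate** if $\hat p(\cdot|x)=p(\cdot|x)$ for almost every $x$.

**Definition 2.** A **positionable credible region generator** assigns to each $\theta_r\in U$, $\alpha\in(0,1)$ and $x\in V$ a measurable set $\mathcal P_{\theta_r}(\hat p,\alpha,x)\subset U$ with

$$
\int_{\mathcal P_{\theta_r}(\hat p,\alpha,x)}\hat p(\theta|x)\,d\theta=1-\alpha. \tag{1}
$$

For $\theta_r\in\operatorname{supp}\hat p(\cdot|x)$, these sets must shrink to $\theta_r$: each neighborhood of $\theta_r$ contains $\mathcal P_{\theta_r}(\hat p,\alpha,x)$ for all $\alpha$ close enough to $1$.

L23 require shrinking at every point of $U$, so their generators are included. The regions need not be nested, and they need not shrink uniformly in $x$.

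**Definition 3.** The **coverage probability** at $x$ is

$$
\operatorname{CP}(\hat p,\alpha,x,\mathcal P_{\theta_r})=\int_{\mathcal P_{\theta_r}(\hat p,\alpha,x)}p(\theta|x)\,d\theta .
$$

A **position function** is a measurable map $\theta_r(\cdot):V\to U$. Its **expected coverage probability** is

$$
\operatorname{ECP}(\hat p,\alpha,\mathcal P_{\theta_r(\cdot)})=\mathbb E_{p(x)}\big[\operatorname{CP}(\hat p,\alpha,x,\mathcal P_{\theta_r(x)})\big].
$$

As this definition presupposes, CP is measurable in $x$ for each fixed position and level. It is then also measurable for any position function with countably many values, which is the only kind our main proof uses.

### 2.2. Coverage probability

Small regions overcover at points where the estimated density is too low.

**Lemma 1.** *Fix $x$ and a positionable generator. Suppose that $p(\cdot|x)$ and $\hat p(\cdot|x)$ are continuous, with $\operatorname{supp}p(\cdot|x)\subset\operatorname{supp}\hat p(\cdot|x)$. If $p(\theta_r|x)>0$, then*

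$$
\liminf_{\alpha\to1}\frac{\operatorname{CP}(\hat p,\alpha,x,\mathcal P_{\theta_r})}{1-\alpha}\ \ge\ \frac{p(\theta_r|x)}{\hat p(\theta_r|x)},
$$

*where the right side is $+\infty$ if its denominator vanishes.*

**Proof.** Take any $c>0$ below the right side. The set $\{\theta: p(\theta|x)>c\,\hat p(\theta|x)\}$ is an open neighborhood of $\theta_r$. Since $\theta_r$ lies in both supports, this set contains the credible region for all $\alpha$ close to $1$. Integrating over the region and using (1) gives $\operatorname{CP}\ge c\,(1-\alpha)$. ∎

### 2.3. Expected coverage probability

To average over $x$ we use Fatou's lemma (Rudin, 1987, Lemma 1.28): nonnegative measurable functions $f_j$ satisfy $\mathbb E[\liminf_j f_j]\le\liminf_j\mathbb E[f_j]$.

**Theorem 1** (L23, Theorem 3). *Let $\mathcal P$ be a positionable credible region generator. For each $x$, let $p(\cdot|x)$ and $\hat p(\cdot|x)$ be continuous, with $\operatorname{supp}p(\cdot|x)\subset\operatorname{supp}\hat p(\cdot|x)$. If*

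$$
\operatorname{ECP}(\hat p,\alpha,\mathcal P_{\theta_r(\cdot)})=1-\alpha
$$

*for every $\alpha\in(0,1)$ and every position function, then $\hat p$ is accurate.*

**Proof.** Fix a dense sequence $\theta_1,\theta_2,\dots$ in $U$, and let

$$
B=\{x:\ p(\theta_k|x)>\hat p(\theta_k|x)\text{ for some }k\}.
$$

Let $\theta_r(x)$ be the first such $\theta_k$ if $x\in B$, and $\theta_1$ otherwise. Both $B$ and $\theta_r(\cdot)$ are measurable, being defined by countably many comparisons of measurable functions. Take any sequence $\alpha_j\to1$ and set

$$
f(x)=\liminf_{j\to\infty}\frac{\operatorname{CP}(\hat p,\alpha_j,x,\mathcal P_{\theta_r(x)})}{1-\alpha_j}.
$$

If $x\in B$, then $f(x)>1$ by Lemma 1. If $x\notin B$, continuity gives $p(\cdot|x)\le\hat p(\cdot|x)$ on $U$. Both densities integrate to one, so they coincide, and $f(x)=1$ by (1). On the other hand, Fatou's lemma gives

$$
\mathbb E_{p(x)}[f(x)]\ \le\ \liminf_{j\to\infty}\frac{\operatorname{ECP}(\hat p,\alpha_j,\mathcal P_{\theta_r(\cdot)})}{1-\alpha_j}\ =\ 1. \tag{2}
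$$

Hence $B$ has probability zero, and outside $B$ the densities coincide. ∎

The converse is immediate from (1).

**Remark 1.** The coverage hypothesis enters only at the end of (2). It therefore suffices that $\operatorname{ECP}\le1-\alpha$ along one sequence $\alpha_j\to1$, for the one position function constructed above. That function does not depend on the level or on the generator.

## 3. Relation to coverage testing

We now explain which steps of the earlier arguments have been removed, and then apply Lemma 1 to the randomized positions used by TARP.

### 3.1. Earlier sufficiency arguments

L23 and Remy et al. (2026) both proceed in two stages.[^1] They first compare many position functions to show that, at almost every observation, coverage does not depend on position. They then deduce equality of the densities from this invariance.

In L23, the first stage uses an Euler–Lagrange equation. This needs region averages that are differentiable in $\theta_r$, and a connected domain to pass from a vanishing gradient to a constant. Neither is among the stated hypotheses. The second stage treats the region averages as normalized densities in $\theta_r$, which needs further justification when the regions are not translates of one set. Remy et al. obtain the invariance by patching a countable family of position functions along all half-spaces and applying a localization lemma. They then use a dense set of centers to identify the posterior.

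The proof of Theorem 1 has no invariance stage and never compares two position functions. The obstacle to such a direct argument is that "$\alpha$ close to $1$" depends on $x$, so there may be no level at which all the coverage errors have the same sign. Dividing by $1-\alpha$ resolves this. An observation whose region is still too large can lose at most $1-\alpha$ of coverage, while the gains elsewhere are at least of that order and the probability of such observations tends to zero. Inequality (2) makes this precise.

Our position function depends on the true posterior. The theorem of Remy et al. has the additional purpose of supplying a family of position functions fixed in advance, for use in training, and we do not recover that part of their result.

[^1]: Our account of Remy et al. (2026) and Chen et al. (2025) rests on the statements and proof outlines in their main texts.

### 3.2. Random reference points

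TARP draws $\theta_r$ from a distribution $\tilde p(\cdot|x)$ and pools the coverage over these draws. Pooling can hide errors, as Remy et al. emphasize. For the choice $\tilde p=p$ it cannot, and the coverage curve bounds the size of the error. Write

$$
\chi^2(x)=\int_U\frac{\big(p(\theta|x)-\hat p(\theta|x)\big)^2}{\hat p(\theta|x)}\,d\theta,
$$

with $0/0=0$ and $a/0=\infty$ for $a>0$.

**Theorem 2.** *Let $\mathcal P$ be positionable, and assume the continuity and support conditions of Theorem 1. Suppose also that both densities and CP are jointly measurable in the position and the observation. Then*

$$
\liminf_{\alpha\to1}\frac{\mathbb E_{p(x)}\,\mathbb E_{\theta_r\sim p(\cdot|x)}\big[\operatorname{CP}(\hat p,\alpha,x,\mathcal P_{\theta_r})\big]}{1-\alpha}\ \ge\ 1+\mathbb E_{p(x)}\big[\chi^2(x)\big].
$$

**Proof.** Choose a sequence $\alpha_j\to1$ along which the lower limit is attained. Almost surely $p(\theta_r|x)>0$, so Fatou's lemma and Lemma 1 bound the left side below by

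$$
\mathbb E_{p(x)}\int_U\frac{p(\theta|x)^2}{\hat p(\theta|x)}\,d\theta .
$$

Expanding the square in $\chi^2(x)$ shows that the inner integral equals $1+\chi^2(x)$. ∎

In particular, if this one pooled curve is diagonal, the estimator is accurate. This is a theoretical benchmark, since computing the curve requires a second, independent draw from the true posterior for each observation.

## 4. Conclusions

We have proved the sufficiency theorem behind TARP from one position function and Fatou's lemma, without derivatives, patching or assumptions on the shape of the regions. The proof also locates the failure of an inaccurate estimator: regions placed where its density is too low overcover at small credibility levels. These statements concern exact expectations. They do not guarantee that a test with finitely many simulations and a fixed reference distribution will detect a given error.

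## A. Connection with the original statement

L23 leave some conventions implicit. This appendix checks that ours do not weaken their theorem. It is not used in the proofs above.

**Shrinking regions.** L23 write $\lim_{\alpha\to1}\mathcal P_{\theta_r}=\{\theta_r\}$ without naming a mode of convergence. Definition 2 holds whenever the regions converge in Hausdorff distance. One could instead assume only what the last step of their proof uses, namely that the averages of both densities over the regions tend to their values at $\theta_r$. Our proof covers that reading too: $\operatorname{CP}/(1-\alpha)$ is the ratio of those averages, so Lemma 1 still holds.

The limit cannot mean merely that the regions decrease to $\{\theta_r\}$ as sets, because the theorem would then be false. Take $\theta\sim\mathcal N(0,1)$ and $x|\theta\sim\mathcal N(\theta,1)$, and let $\hat p$ be the prior. Use the regions $\{\theta_r\}\cup[z_\alpha,\infty)$, where $z_\alpha$ is the standard normal $\alpha$-quantile. They satisfy (1) and decrease to $\{\theta_r\}$. Every position function has expected coverage $\Pr(\theta\ge z_\alpha)=1-\alpha$, yet the posterior is $\mathcal N(x/2,1/2)$.

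**The parameter space.** If the regions shrink at every point, as in L23, then every nonempty open subset of $U$ contains a region of positive $\hat p(\cdot|x)$-mass. Our convention that such sets have positive volume is then automatic, and so is the support condition.

**Null sets of observations.** Changing $\hat p$ on a null set of observations changes no expected coverage, so the conclusion can only concern almost every $x$. If both densities are also continuous in $x$, equality extends to the whole support of $p(x)$, in which any set of probability one is dense. If correct coverage is instead assumed at each $x$ separately, equality holds at each $x$: our proof allows any data distribution, including a point mass. This recovers Theorem 2 of L23.

**Continuity.** We take the domain of both densities to be $U$. The argument also allows jumps, as at the edge of a truncated density, provided the densities are jointly measurable and continuous at Lebesgue-almost every $\theta$ for each $x$.

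In that case, let $B$ consist of those $x$ for which, for some $k$ and $\ell\in\mathbb N$, we have $p(\cdot|x)>(1+1/\ell)\,\hat p(\cdot|x)$ almost everywhere within distance $1/\ell$ of $\theta_k$. Let $\theta_r(x)$ be the first such $\theta_k$, or $\theta_1$ if there is none. Both are measurable by Tonelli's theorem. On $B$, the point $\theta_r(x)$ lies in both supports, and integrating as in Lemma 1 gives $f>1$. Off $B$, we have $p\le\hat p$ at every common continuity point, so the densities agree almost everywhere and $f=1$. Inequality (2) then shows that the two distributions agree for almost every $x$.
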